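# Riemannian Stochastic Optimization under Markov Dependence: Curvature Improves the Minimax Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a smooth, geodesically convex population loss from one stationary Markov trajectory, with no lower bound on the Hessian. Nonzero curvature, of either sign, makes this problem polynomially easier than its Euclidean counterpart. The reason is a growth inequality: a smooth convex function exceeds its linearization in direction $v$ by a multiple of $\|R(\zeta,v)v\|^2$, up to fifth-order terms, where $\zeta$ is its gradient and $R$ is the curvature tensor. Let $n$ be the effective sample size determined by the $L^2$ contraction of the chain. On a fixed manifold with nonvanishing Ricci curvature, a nonsingular score covariance gives sample-average approximation the mean squared error $n^{-1/3}$ and the excess risk $n^{-2/3}$. Both rates are minimax, and their flat counterparts are $1$ and $n^{-1/2}$. When the dimension is unrestricted, the minimax excess risk on a unit ball of small constant curvature $K$ is of order $\min\{n^{-1/3},|K|^{-1}n^{-1/2}\}$, with universal constants. Curvature thus restores the dimension-free root-$n$ rate that Markov dependence destroys in flat space. A mean of batch estimates followed by one proximal step attains this rate.

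## 1 Introduction

In the plane, an observation can tilt a convex objective without bending it. A loss $\ell(x,z)=\langle z,x\rangle$ with centered $z$ produces sampling noise in every direction, while its population average is constant. The empirical minimizer then moves across the whole search region however long the sample is. For a direction on the sphere there is no such loss, because the sphere carries no nonconstant affine function, even locally. A convex loss with a nonzero gradient has to bend somewhere nearby. When many losses are averaged, their gradients cancel and their bending does not. This paper determines the statistical value of that bending.

Chang, Hu and Qiao (2026) analyze Riemannian sample-average approximation (SAA) for a stationary chain with $L^2$ contraction $\lambda$. Their bounds depend on the effective sample size $n=N(1-\lambda)/(1+\lambda)$. They require a positive definite population Hessian, and they require $n$ to exceed a multiple of the dimension. Their minimax theorem concerns a strongly convex model placed in a chart, and it gives the same order on every manifold. It leaves open whether geometry can change a minimax rate, and whether a trajectory is still worth $n$ independent observations when the dimension is large.

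In Euclidean space, independent observations give the dimension-free excess risk $N^{-1/2}$ for convex losses (Nemirovski and Yudin, 1983). Extensions to dependent data rely on a mixing time (Duchi et al., 2012; Dorfman and Levy, 2022; Even, 2023) or a conditional forgetting condition (Fort, Juditsky and Liang, 2026). Spectral contraction does not bound the mixing time, as random walks on large expanders show. For dependent manifold-valued data, Abuqrais (2026) and Rico and Schötz (2026) treat Fréchet means. Eltzner and Huckemann (2019) exhibit Fréchet means on spheres whose degenerate Hessians slow convergence. Yang and Yuan (2026) relate rates for linear losses to the shape of a Euclidean feasible set.

In geodesically convex optimization, curvature usually appears as a cost, and negative curvature provably increases query complexity (Criscitiello and Boumal, 2023; Criscitiello, 2026; Wu et al., 2026). Han (2026) contrasts this with the narrower class of horospherically convex functions. The closest antecedents of our argument are qualitative. Innami (1982) shows that nonconstant affine functions force a manifold to split. Criscitiello and Boumal (2023, Proposition 55) show that a $C^3$ convex function on hyperbolic space has zero gradient wherever its Hessian vanishes. We prove a quantitative, directional form of this obstruction and use it for estimation.

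Two consequences follow. On a fixed curved manifold, score variability can replace the Hessian assumption, and SAA converges faster than any estimator can in flat space. This holds already for independent data. In unrestricted dimension, we find the minimax excess risk on spheres, hyperbolic spaces and flat space, including its dependence on curvature. Table 1 collects the rates. To our knowledge, curvature was not previously known to improve a minimax exponent for smooth geodesically convex losses.

*Table 1. Minimax orders on a unit ball of constant curvature $K$.*

| Setting | Criterion | $K=0$ | $K\ne0$ |
|---|---|---|---|
| Fixed dimension, nonsingular score covariance | Squared distance | $1$ | $n^{-1/3}$ |
| Fixed dimension, nonsingular score covariance | Excess risk | $n^{-1/2}$ | $n^{-2/3}$ |
| Unrestricted dimension, $\lambda\ge1/2$ | Excess risk | $n^{-1/3}$ | $\min\{n^{-1/3},\lvert K\rvert^{-1}n^{-1/2}\}$ |

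Section 2 specifies the model and the estimators. Section 3 states the results, and Section 4 discusses their limits. Appendix A proves the growth inequality and the upper bounds. Appendix B proves the lower bounds.

## 2 Methodology

### 2.1 Statistical setting

Let $\mathcal M$ be a complete Riemannian manifold of dimension $m\ge2$ with distance $d$. Fix $o\in\mathcal M$ and let $U_s$ be the closed ball of radius $s$ about $o$. We write $\operatorname{Exp}$, $\operatorname{Log}$ and $\mathcal P$ for the exponential map, its local inverse and parallel transport. Put $\|v\wedge w\|^2=\|v\|^2\|w\|^2-\langle v,w\rangle^2$. Our sign convention makes $\langle R(w,v)v,w\rangle/\|v\wedge w\|^2$ the sectional curvature. The unit of length is the radius of the search region $U_1$.

**Assumption 2.1.** The injectivity radius exceeds $20$ at every point of $U_4$. The sectional curvatures on $U_{20}$ lie in $[-\kappa_0,\kappa_0]$, where $\kappa_0\le10^{-4}$ is a sufficiently small universal constant.

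Every manifold satisfies this assumption after rescaling. On the unit sphere it allows a cap whose radius depends on neither $m$ nor $N$. By the Rauch and Hessian comparison theorems, the balls $U_s$ with $s\le4$ are strongly convex. For $x,p,q\in U_4$, the differential of $\operatorname{Exp}_x$ has norm at most $2$ on the tangent ball of radius $8$, and

$$
\tfrac12d(p,q)\le\|\operatorname{Log}_xp-\operatorname{Log}_xq\|\le2d(p,q),\qquad
\tfrac12I\preceq\operatorname{Hess}_x\tfrac12d(x,p)^2\preceq2I. \tag{2.1}
$$

For $0\le\kappa\le\kappa_0$, call $\mathcal M$ *$\kappa$-curved* if every sectional curvature on $U_2$ has absolute value at least $\kappa$. Call a function $h\in C^2(U_2)$ *admissible* if $\|\operatorname{grad}h\|\le1$ and $0\preceq\operatorname{Hess}h\preceq I$ on $U_2$.

**Assumption 2.2.** The observations $\xi_1,\dots,\xi_N$ come from a stationary Markov chain on a standard Borel space $\Xi$. Its kernel $\mathsf P$ and invariant law $\pi$ satisfy $\|\mathsf P\|_{L_0^2(\pi)\to L_0^2(\pi)}\le\lambda<1$, where $L^2_0(\pi)$ is the mean-zero subspace. With $\tau_\lambda=(1+\lambda)/(1-\lambda)$, the effective sample size $n=N/\tau_\lambda$ is at least one.

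**Assumption 2.3.** The loss $\ell:U_2\times\Xi\to\mathbb R$ is bounded and measurable, and each $\ell(\cdot,z)$ is admissible. The population loss $f=\mathbb E_\pi\ell(\cdot,\xi)$ has a stationary point $x^*\in U_1$.

Thus $x^*$ minimizes $f$ on $U_2$, though it need not be unique. Write

$$
f^*=f(x^*),\qquad \zeta(z)=\operatorname{grad}\ell(x^*,z),\qquad \mathsf C=\mathbb E_\pi[\zeta\otimes\zeta],\qquad\sigma^2=\operatorname{tr}\mathsf C\le1.
$$

For search radius $r_0$, gradient bound $G$ and Hessian bound $G/r_0$, multiply curvatures by $r_0^2$ and excess risks by $Gr_0$. The letters $c,C$ denote positive constants, universal unless stated otherwise.

### 2.2 Computed estimators

For an interval $I$ of time indices, let $L_I=|I|^{-1}\sum_{i\in I}\ell(\cdot,\xi_i)$, and write $L_N$ for the full average. Let $\hat x_I$ minimize $L_I$ over $U_1$. Minimizers, eigenvectors and ties are always selected by fixed measurable rules. An *$\eta$-approximate SAA solution* is an estimator $\tilde x_N\in U_1$ with $L_N(\tilde x_N)\le\min_{U_1}L_N+\eta$. For $p\in U_3$ and $0<\mu\le1$, set

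$$
\operatorname{prox}_{I,\mu}(p)=\operatorname*{arg\,min}_{x\in U_1}\Big\{L_I(x)+\frac\mu2d(x,p)^2\Big\}.
$$

Let $\hat\sigma_I^2$ and $\hat u_I$ be the trace and a leading unit eigenvector of $|I|^{-1}\sum_{i\in I}\operatorname{grad}\ell(\hat x_I,\xi_i)^{\otimes2}$. They determine a list of points along one geodesic,

$$
\Lambda_I=\{\operatorname{Exp}_{\hat x_I}(t\hat u_I):t\in n^{-1}\mathbb Z,\ |t|\le2\}\subset U_3 .
$$

On a $\kappa$-curved manifold the target accuracy is

$$
\varepsilon=\varepsilon_n(\kappa)=\min\{n^{-1/3},\ \kappa^{-1}n^{-1/2}\}.
$$

**Definition 2.4 (Batch-proximal estimator).** If $\kappa\le n^{-1/6}$, let $x_N^\dagger=\operatorname{prox}_{\{1,\dots,N\},\varepsilon}(o)$. Otherwise let $I_1$ and $I_2$ be the first and last $N_0=\lfloor N/3\rfloor$ indices, and proceed as follows.

1. Compute $\hat x=\hat x_{I_1}$ and $a=\lceil\{\varepsilon(\kappa^2\hat\sigma_{I_1}^2+\varepsilon)\}^{-1/2}\rceil$. Take consecutive batches $B_1,\dots,B_a\subset I_2$ of length $\lfloor N_0/a\rfloor$.
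2. With $k=\lceil12\log n\rceil$, draw a $k\times m$ matrix $\Theta$ of independent $\mathcal N(0,1/k)$ entries, and put $\Phi(x)=\Theta\operatorname{Log}_ox$. Fix an $n^{-1}$-net of the radius-$2$ ball of $\mathbb R^k$ with at most $(5n)^k$ points. Let $s$ be the net point nearest to $\Phi(\hat x)$.
3. Let $p_j$ minimize $\|\Phi(p)-s\|$ over $p\in\Lambda_{B_j}$. Form the pilot $\bar x_N=\operatorname{Exp}_o(a^{-1}\sum_j\operatorname{Log}_op_j)$.
4. Return $x_N^\dagger=\operatorname{prox}_{I_2,1/a}(\bar x_N)$.

Curvature localizes each batch estimate in all directions except the dominant score direction, which is why a batch reports a geodesic. The short summary $s$ selects a position along that geodesic without passing on the high-dimensional error of $\hat x$. Averaging batch minimizers is familiar from Zhang, Duchi and Wainwright (2013). The projection is that of Johnson and Lindenstrauss (1984), and the use of short summaries to limit adaptivity follows Dwork et al. (2015).

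## 3 Theoretical Results

### 3.1 Growth forced by curvature

For an admissible $h$, define the Bregman divergence $D_h(y,x)=h(y)-h(x)-\langle\operatorname{grad}h(x),\operatorname{Log}_xy\rangle$. Convexity gives $D_h\ge0$, and linear functions show that nothing more is true in flat space.

**Theorem 3.1 (Quartic growth).** *Under Assumption 2.1, let $h$ be admissible and $x,y\in U_1$. Put $v=\operatorname{Log}_xy$ and $\zeta=\operatorname{grad}h(x)$. Then*

$$
D_h(y,x)\ge c\,\|R(\zeta,v)v\|^2-C_{\mathcal M}\|v\|^5, \tag{3.1}
$$

*where $C_{\mathcal M}$ depends only on $(\mathcal M,o)$. If $\mathcal M$ is $\kappa$-curved, then*

$$
D_h(y,x)\ge c\,\kappa^2\|v\|^2\|v\wedge\zeta\|^2. \tag{3.2}
$$

The leading terms are quadratic in the gradient. Applied to each observation and averaged, they turn score covariance into growth of the objective. The bound (3.2) must vanish for $v$ parallel to $\zeta$, because a distance function is affine along its radial geodesics.

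### 3.2 Estimation error and risk without a Hessian condition

Define

$$
\vartheta_*=\min_{v\in T_{x^*}\mathcal M,\ \|v\|=1}\mathbb E_\pi\|R(\zeta,v)v\|^2 .
$$

**Theorem 3.2.** *Under Assumptions 2.1–2.3, suppose $\vartheta_*\ge\vartheta>0$. Then $x^*$ is the only minimizer of $f$ in $U_1$, and every $\eta$-approximate SAA solution satisfies*

$$
\mathbb E\,d(\tilde x_N,x^*)^2\le C(n^{-1/3}+\eta^{1/2}),\qquad
\mathbb E f(\tilde x_N)-f^*\le C(n^{-2/3}+\eta).
$$

*The constant depends only on $(\mathcal M,o,\vartheta)$.*

The operator $R(\cdot,v)v$ is symmetric with trace $\operatorname{Ric}(v,v)$, so

$$
\vartheta_*\ge\lambda_{\min}(\mathsf C)\min_{\|v\|=1}\operatorname{Ric}(v,v)^2/m .
$$

A nonsingular score covariance therefore suffices on spheres, hyperbolic spaces, rotation groups and Grassmann manifolds of dimension at least two. If no sectional curvature vanishes, it suffices that $\mathsf C$ have rank at least two.

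**Theorem 3.3.** *Under Assumption 2.1, suppose $R(\cdot,v)v\ne0$ for every nonzero $v\in T_o\mathcal M$. There are constants $\vartheta,c>0$ and a loss on $\Xi=\{-1,1\}^m$, depending only on $(\mathcal M,o)$, such that for $n\ge1$ every estimator satisfies*

$$
\sup_{\mathsf P}\mathbb E\,d(\tilde x_N,x^*)^2\ge cn^{-1/3},\qquad
\sup_{\mathsf P}\{\mathbb Ef(\tilde x_N)-f^*\}\ge cn^{-2/3}.
$$

*The suprema range over chains satisfying Assumptions 2.2–2.3 with $\vartheta_*\ge\vartheta$. On $\mathbb R^m$, there is a loss for which the corresponding bounds are $c$ and $cn^{-1/2}$, over chains with $\mathsf C\succeq cI$ and a unique minimizer.*

Exact SAA is thus minimax on this class, and an objective gap of order $n^{-2/3}$ preserves both rates. Taking $\lambda=0$ gives the same conclusions for independent observations.

### 3.3 Minimax rates in arbitrary dimension

The next bound needs no condition on the score covariance, and its constant does not depend on the dimension.

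**Theorem 3.4.** *Under Assumptions 2.1–2.3, if $\mathcal M$ is $\kappa$-curved, then*

$$
\mathbb Ef(x_N^\dagger)-f^*\le C\min\{n^{-1/3},\ \kappa^{-1}n^{-1/2}\}.
$$

Define the minimax excess risk

$$
\mathfrak R_N(\mathcal M,\lambda)=\sup_{(\Xi,\ell)}\ \inf_{\tilde x_N}\ \sup_{\mathsf P}\ \{\mathbb Ef(\tilde x_N)-f^*\}.
$$

The suprema are subject to Assumptions 2.2–2.3. The infimum is over all randomized $U_2$-valued estimators, which know the loss and see the whole trajectory. Let $\mathbb M_K^m$ be the simply connected $m$-dimensional space of constant curvature $K$.

**Theorem 3.5 (Minimax rate as a function of curvature).** *There is a universal $C_0$ such that, for $|K|\le\kappa_0$, $1/2\le\lambda<1$, $n\ge1$ and $m\ge C_0n^{3/2}$,*

$$
\mathfrak R_N(\mathbb M_K^m,\lambda)\asymp\min\left\{\Big(\frac{\tau_\lambda}N\Big)^{1/3},\ \frac1{|K|}\Big(\frac{\tau_\lambda}N\Big)^{1/2}\right\}, \tag{3.3}
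$$

*with universal comparison constants. The lower bound uses reversible chains with finitely many states. Moreover, on every $\kappa$-curved manifold satisfying Assumption 2.1, for every $m\ge2$, $0\le\lambda<1$ and $n\ge1$,*

$$
c\sqrt{\tau_\lambda/N}\le\mathfrak R_N(\mathcal M,\lambda)\le C\kappa^{-1}\sqrt{\tau_\lambda/N}. \tag{3.4}
$$

Uniformly over dimension, a small excess risk $\delta$ therefore requires a trajectory of length of order $\tau_\lambda\min\{\delta^{-3},K^{-2}\delta^{-2}\}$. On a ball in a flat torus the exponent is three. On a fixed spherical cap or hyperbolic ball it is two, as for independent data.

## 4 Discussion

On a curved manifold, a smooth convex loss cannot contribute noise without also contributing growth transverse to that noise. In fixed dimension this identifies the parameter. In high dimension it lets short batches supply a stable pilot, so that one proximal step reaches the root-$n$ rate even if the chain has not mixed.

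The results concern convex losses on a ball that is small relative to the radius of curvature. We have not optimized the constants, and the gain in (3.3) begins only when $n$ is of order $|K|^{-6}$. The batch-proximal estimator uses $\lambda$ and $\kappa$ as inputs. Grassmann manifolds of higher rank are covered by Theorem 3.2, but they contain flat planes, and we do not determine their dimension-free rate. Confidence regions that remain valid as the Hessian degenerates are a further open problem.

# Supplementary Material

## A Supporting results for estimation

### A.1 Proof of the growth inequality

The proof compares two ways of moving a gradient along a geodesic: parallel transport and the differential of the exponential map. A small Bregman divergence forces them to agree, while curvature forces them apart.

Assume $v\ne0$. For $p\in\operatorname{Log}_xU_2$, define

$$
V(p)=\mathcal P_{\operatorname{Exp}_xp\to x}\operatorname{grad}h(\operatorname{Exp}_xp),\qquad
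\mathsf J(p)=\mathcal P_{\operatorname{Exp}_xp\to x}\circ d(\operatorname{Exp}_x)_p,
$$

and put $\mathcal D(p)=D_h(\operatorname{Exp}_xp,x)$.

**Step 1: two bounds on $V$.** Integration along the radial geodesic gives $V(p)-\zeta=\bar{\mathsf H}p$, where $\bar{\mathsf H}$ is an average of transported Hessians. Since $0\preceq\bar{\mathsf H}\preceq I$, the usual cocoercivity inequality follows:

$$
\|V(p)-\zeta\|^2\le\Delta(p):=\langle V(p)-\zeta,p\rangle=D_h(\operatorname{Exp}_xp,x)+D_h(x,\operatorname{Exp}_xp). \tag{A.1}
$$

Set $u=v/2$ and let $\|w\|\le1/2$. Then $\operatorname{Exp}_x(u+sw)\in U_2$ for $0\le s\le1$. Extend a unit vector $e\in T_x\mathcal M$ to a field $E(t,s)$ that is parallel along each curve $t\mapsto\operatorname{Exp}_x(t(u+sw))$. We have $\nabla_t\nabla_sE=R(\partial_t,\partial_s)E$. By polarization, the curvature tensor is bounded on unit vectors by a universal multiple of $\kappa_0$. Hence $\|\nabla_sE\|\le C\|w\|$. Differentiating $\langle V(u+sw),e\rangle=\langle\operatorname{grad}h,E(1,s)\rangle$ in $s$ now gives $\|V(u+sw)-V(u)\|\le C\|w\|$.

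**Step 2: a variational inequality.** With $p=u+sw$,

$$
\frac{d}{ds}\mathcal D(u+sw)=\langle V(p)-\zeta,\mathsf J(p)w\rangle-\langle\zeta,(I-\mathsf J(p))w\rangle .
$$

The first term is at most $2\|w\|\{\Delta(u)^{1/2}+C\|w\|\}$. Also $\mathcal D(u+w)\ge0$ and $\mathcal D(u)\le\Delta(u)$. Convexity of $t\mapsto\mathcal D(tv)$ gives $\mathcal D(v)\ge\mathcal D(u)+\Delta(u)\ge\Delta(u)$. Integrating over $s$, we obtain a universal $C_1\ge1$ such that

$$
\int_0^1\langle\zeta,(I-\mathsf J(u+sw))w\rangle\,ds\le2D_h(y,x)+C_1\|w\|^2. \tag{A.2}
$$

**Step 3: proof of (3.1).** Let $\mathsf R_t$ be the operator $R(\cdot,\dot\gamma)\dot\gamma$ along $\gamma(t)=\operatorname{Exp}_x(tp)$, transported to $x$. For $e\in T_x\mathcal M$, the Jacobi equation shows that $Z(t)=t(I-\mathsf J(tp))e$ satisfies

$$
Z(t)=\int_0^t(t-s)\,\mathsf R_s\{se-Z(s)\}\,ds. \tag{A.3}
$$

Thus $I-\mathsf J(p)=\frac16R(\cdot,p)p+O(\|p\|^3)$, uniformly over $x\in U_1$.

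Take $w=\theta R(\zeta,u)u$ with $\theta=1/(12C_1)$, so that $\|w\|\le\|u\|^2/2$. The left side of (A.2) is then $\frac\theta6\|R(\zeta,u)u\|^2+O(\|u\|^5)$. The term $C_1\|w\|^2$ is half of the leading term, and (3.1) follows.

**Step 4: proof of (3.2).** Let $\kappa>0$. By connectedness, the sectional curvatures on $U_2$ have a common sign $\varsigma\in\{-1,1\}$. For $p=u+sw$, the operators $\mathsf S_t=\varsigma\mathsf R_t$ satisfy $0\preceq\mathsf S_t\preceq4\kappa_0I$ and $\langle e,\mathsf S_te\rangle\ge\kappa\|p\wedge e\|^2$. Put

$$
A_0=\int_0^1t(1-t)\langle e,\mathsf S_te\rangle\,dt,\qquad A_1=\int_0^1t(1-t)\|\mathsf S_te\|\,dt .
$$

Cauchy–Schwarz gives $A_1^2\le\kappa_0A_0$. Using $t-s\le t(1-s)$ in (A.3) gives $\sup_t\|Z(t)\|/t\le A_1+4\kappa_0\sup_t\|Z(t)\|/t$, so $\|Z(t)\|\le2tA_1$. Evaluating (A.3) at $t=1$ yields

$$
\varsigma\langle e,(I-\mathsf J(p))e\rangle\ge A_0-2A_1^2\ge\frac{A_0}2\ge\frac\kappa{12}\|p\wedge e\|^2. \tag{A.4}
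$$

Now decompose $\zeta=e+\alpha u$ with $e\perp u$. Choose $w=\varsigma\beta e$ with $\beta=\kappa\|u\|^2/(48C_1)$. Then $\|w\|\le1/2$ and $|\alpha\beta|\le1/2$. For $p=u+sw$,

$$
\zeta=(1-\varsigma s\alpha\beta)e+\alpha p,\qquad\|p\wedge e\|=\|u\|\|e\|.
$$

The range of $I-\mathsf J(p)$ is orthogonal to $p$ by the Gauss lemma. By (A.4), the integrand in (A.2) is therefore at least $\beta\kappa\|u\|^2\|e\|^2/24$. Subtracting $C_1\beta^2\|e\|^2$ leaves $D_h(y,x)\ge c\kappa^2\|v\|^4\|e\|^2$, which is (3.2). ∎

### A.2 Consequences of spectral contraction

**Lemma A.1.** *Under Assumption 2.2, the following hold. In (i) and (ii), functions take values in a Euclidean space and $\operatorname{Var}$ denotes total variance.*

*(i) The average of $\phi(\xi_i)$ over an interval $I$ has variance at most $\tau_\lambda\operatorname{Var}_\pi(\phi)/|I|$.*

*(ii) If $X_1,\dots,X_a$ are the same function of consecutive batches of length $b\ge\tau_\lambda$, their average has variance at most $5\operatorname{Var}(X_1)/a$.*

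*(iii) Let $S$ be a function of $\xi_{I_1}=(\xi_i)_{i\in I_1}$ with at most $M$ values. Let $0\le F(s,\xi_{I_2})\le B$ and $\bar F(s)=\mathbb EF(s,\xi_{I_2})$. Then*

$$
|\mathbb EF(S,\xi_{I_2})-\mathbb E\bar F(S)|\le B\sqrt M\,e^{-n/3}.
$$

*Proof.* Let $X$ and $Y$ be centered functions of the chain up to time $i$ and from time $i+t$ onward. Conditioning on $\xi_i$ and $\xi_{i+t}$ gives $|\mathbb E\langle X,Y\rangle|\le\lambda^t\|X\|_{L^2}\|Y\|_{L^2}$. Summing covariances proves (i). It also proves (ii), because $\lambda^{\tau_\lambda}\le e^{-1}$. The difference in (iii) equals $\sum_s\operatorname{Cov}(\mathbf 1_{\{S=s\}},F(s,\xi_{I_2}))$. Its absolute value is at most $\lambda^{N/3}B\sum_s\mathbb P(S=s)^{1/2}$. ∎

For an interval $I$, let $g_I$ and $\mathsf C_I$ be the averages of $\zeta(\xi_i)$ and $\zeta(\xi_i)^{\otimes2}$. Since $\|\zeta\|\le1$, part (i) gives

$$
\max\big\{\mathbb E\|g_I\|^2,\ \mathbb E\|\mathsf C_I-\mathsf C\|_{\rm HS}^2,\ \mathbb E(\operatorname{tr}\mathsf C_I-\sigma^2)^2\big\}\le\tau_\lambda\sigma^2/|I|. \tag{A.5}
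$$

### A.3 Expected risk of SAA

*Proof of Theorem 3.2.* Constants in this proof depend on $(\mathcal M,o,\vartheta)$, and $I=\{1,\dots,N\}$. By (A.5) and Chebyshev's inequality, outside an event of probability $C/n$,

$$
N^{-1}\sum_i\|R(\zeta(\xi_i),v)v\|^2\ge\vartheta\|v\|^4/2\quad\text{for all }v\in T_{x^*}\mathcal M.
$$

Averaging (3.1) then gives $D_{L_N}(y,x^*)\ge c\,d(y,x^*)^4$ whenever $d(y,x^*)$ is below a fixed constant. The divergence is nondecreasing along geodesics from $x^*$, so the bound extends to $U_1$ with a smaller $c$. The same argument applied to $f$ proves uniqueness.

On the same event,

$$
c\,d(\tilde x_N,x^*)^4\le\eta+\|g_I\|\,d(\tilde x_N,x^*).
$$

Hence $d(\tilde x_N,x^*)^2\le C(\eta^{1/2}+\|g_I\|^{2/3})$. Together with (A.5) and $\operatorname{diam}U_1\le2$, this proves the first bound.

For the second, put $W=\sup_{x\in U_1}\|\operatorname{grad}(L_N-f)(x)\|$, so that $f(\tilde x_N)-f^*\le\eta+W\,d(\tilde x_N,x^*)$. Fan, Jiang and Sun (2021, Theorem 1) show that the centered trajectory average of a function bounded in absolute value by $b$ is sub-Gaussian with variance proxy $b^2/n$. The functions $(x,e)\mapsto\langle\operatorname{grad}\ell(x,z),e\rangle$ are uniformly bounded and Lipschitz on the compact unit tangent bundle over $U_1$. Dudley's entropy bound therefore gives $\mathbb EW^2\le C/n$. By the Cauchy–Schwarz and Young inequalities, the excess risk is at most

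$$
\eta+Cn^{-1/2}(n^{-1/6}+\eta^{1/4})\le C(n^{-2/3}+\eta).\qquad∎
$$

### A.4 One proximal step

For $p\in U_3$ and $0<\mu\le1$, let

$$
e_\mu(p)=\min_{x\in U_1}\Big\{f(x)-f^*+\frac\mu2d(x,p)^2\Big\},
$$

and let $y_\mu(p)$ be the minimizer. The point $y=y_\mu(p)$ satisfies

$$
\langle\operatorname{grad}f(y)-\mu\operatorname{Log}_yp,\ \operatorname{Log}_yx\rangle\ge0,\qquad x\in U_1. \tag{A.6}
$$

**Lemma A.2.** *Put $G_I(p,\mu)=\|\operatorname{grad}(L_I-f)(y_\mu(p))\|$. For every realization and all $p,p'\in U_3$,*

$$
f(\operatorname{prox}_{I,\mu}(p'))-f^*\le2e_\mu(p)+Cd(p,p')^2+C\mu^{-2}G_I(p,\mu)^2 .
$$

*For deterministic $p$ and $\mu$, we have $\mathbb EG_I(p,\mu)^2\le C\tau_\lambda(\sigma^2+\mu)/|I|$.*

*Proof.* Let $y=y_\mu(p)$, $y'=\operatorname{prox}_{I,\mu}(p')$ and $t=d(y,y')$. The objective defining $y'$ is $\mu/2$-strongly convex. Expanding it at $y$ and using (A.6) and (2.1) gives

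$$
\mu t^2/4\le\{G_I(p,\mu)+2\mu d(p,p')\}\,t .
$$

A gradient step of size one from $y$ stays in $U_2$, so $\|\operatorname{grad}f(y)\|^2\le2\{f(y)-f^*\}$. Smoothness then gives $f(y')-f^*\le2\{f(y)-f^*\}+t^2$. This proves the first claim.

By (A.1) and (A.6),

$$
\mathbb E_\pi\|\mathcal P_{y\to x^*}\operatorname{grad}\ell(y,\xi)-\zeta(\xi)\|^2\le-\langle\operatorname{grad}f(y),\operatorname{Log}_yx^*\rangle\le8\mu .
$$

The second claim follows from Lemma A.1(i). ∎

Taking $p=p'=o$ and $\mu=n^{-1/3}$ proves Theorem 3.4 when $\kappa\le n^{-1/6}$.

### A.5 Localization of the batch estimates

For the rest of Appendix A, assume $\kappa>n^{-1/6}$. Then $n$ is large, $n^{-1/2}=\kappa\varepsilon$ and $a\le\sqrt n$. For any integer $1\le a\le\sqrt n$, we have $\lfloor N_0/a\rfloor\ge N/(4a)\ge\tau_\lambda$. Define

$$
\mu_*=\{\varepsilon(\kappa^2\sigma^2+\varepsilon)\}^{1/2}\in[\varepsilon,1],\qquad r^2=\varepsilon/\mu_*\in[\varepsilon,1].
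$$

If $\kappa^2\sigma^2<\varepsilon$, then $r^4>1/2$. We call the other case *noisy*, and there

$$
\varepsilon/(2r^4)\le\kappa^2\sigma^2\le\varepsilon/r^4. \tag{A.7}
$$

For $\mathsf A\succeq0$, let $v_\perp$ be the part of $v$ orthogonal to a leading eigenvector. Every other eigenvalue is at most $\operatorname{tr}\mathsf A/2$, so

$$
Q(\mathsf A,v):=\|v\|^2\operatorname{tr}\mathsf A-\langle v,\mathsf Av\rangle\ge\tfrac12\operatorname{tr}\mathsf A\,\|v_\perp\|^2. \tag{A.8}
$$

The average of $\|v\wedge\zeta_i\|^2$ over vectors with second moment $\mathsf A$ equals $Q(\mathsf A,v)$.

**Lemma A.3.** *For $t>0$ with $t\ge\sigma$, we have $\mathbb P(|\hat\sigma_I-\sigma|>t/2)\le C\tau_\lambda/(|I|t^2)$. Consequently, the event $\mathcal G=\{1/2\le a\mu_*\le3\}$ satisfies $\mathbb P(\mathcal G^c)\le C\varepsilon$.*

*Proof.* Average (A.1) over $I$ and use the optimality of $\hat x_I$ to get

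$$
\big(\hat\sigma_I-\sqrt{\operatorname{tr}\mathsf C_I}\big)^2\le D_{L_I}(\hat x_I,x^*)+D_{L_I}(x^*,\hat x_I)\le2\|g_I\|.
$$

Also $(\sqrt{\operatorname{tr}\mathsf C_I}-\sigma)^2\le|\operatorname{tr}\mathsf C_I-\sigma^2|$. Chebyshev's inequality and (A.5) bound the probability by $C\tau_\lambda\sigma^2/(|I|t^4)$, which proves the first claim.

Apply it with $I=I_1$ and $t^2=\sigma^2+\varepsilon/\kappa^2$. Outside an event of probability $C/(n\varepsilon)\le C\varepsilon$, the number $(\hat\sigma_{I_1}^2+\varepsilon/\kappa^2)^{1/2}$ lies in $[t/2,3t/2]$. This implies $\mathcal G$. ∎

**Lemma A.4.** *Fix $y\in U_1$, an integer $1\le a\le3/\mu_*$ and an interval $B$ of length $\lfloor N_0/a\rfloor$. Then*

$$
\mathbb E\,d(y,\Lambda_B)^2\le Cr^2\{1+(f(y)-f^*)/\varepsilon\}.
$$

*Proof.* Only the noisy case needs an argument. We have $\tau_\lambda/|B|\le12/(n\mu_*)=12\kappa^2\varepsilon r^2$. By (A.5), (A.7) and Lemma A.3,

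$$
\mathbb E\|g_B\|^2\le12\varepsilon^2/r^2,\qquad\mathbb P(\hat\sigma_B<\sigma/2)\le Cr^2 .
$$

Let $v=\operatorname{Log}_{\hat x_B}y$, and let $v_\perp$ be its part orthogonal to $\hat u_B$. On the event $\hat\sigma_B\ge\sigma/2$,

$$
\frac{c\,\varepsilon}{r^4}\|v\|^2\|v_\perp\|^2\le D_{L_B}(y,\hat x_B)\le L_B(y)-L_B(\hat x_B)\le D_{L_B}(y,x^*)+2\|g_B\|\|v\|.
$$

The first inequality uses (3.2), (A.7) and (A.8). The second uses the optimality of $\hat x_B$. The third follows by expanding both values at $x^*$ and applying (2.1). Since $\|v_\perp\|\le\|v\|$, we obtain

$$
\|v_\perp\|^2\le Cr^2\big[\{D_{L_B}(y,x^*)/\varepsilon\}^{1/2}+(r\|g_B\|/\varepsilon)^{2/3}\big].
$$

Finally, $\mathbb ED_{L_B}(y,x^*)=f(y)-f^*$ and $d(y,\Lambda_B)\le\min\{2,\,2\|v_\perp\|+1/n\}$. Taking expectations proves the lemma. ∎

The next lemma places $\hat x$ near a good point that has few possible values. It does not assert that $\hat x$ itself has small population loss.

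**Lemma A.5.** *There is a $U_1$-valued function $Y$ of $\xi_{I_1}$, taking at most $5n$ values, such that*

$$
\mathbb E\{f(Y)-f^*+\mu_*d(Y,\hat x)^2\}\le C\varepsilon .
$$

*Proof.* Outside the noisy case, take $Y=x^*$. Otherwise write $L=L_{I_1}$ and let $u$ be a leading unit eigenvector of $\mathsf C$. Decompose $v=\operatorname{Log}_{x^*}\hat x=Tu+v_\perp$ with $v_\perp\perp u$. By (3.2),

$$
c\kappa^2\|v\|^2Q(\mathsf C_{I_1},v)\le D_L(\hat x,x^*)\le2\|g_{I_1}\|.
$$

By (A.5), replacing $\mathsf C_{I_1}$ with $\mathsf C$ changes the left side by at most $Cn^{-1/2}$ in mean. Thus (A.8) gives $\kappa^2\sigma^2\mathbb E\|v_\perp\|^4\le C\varepsilon$, and (A.7) gives

$$
\mu_*\mathbb E\|v_\perp\|^2\le C\mu_*r^2=C\varepsilon. \tag{A.9}
$$

For $|t|\le2$, put $\gamma(t)=\operatorname{Exp}_{x^*}(tu)$, $\psi(t)=e_{\mu_*}(\gamma(t))$ and $y_t=y_{\mu_*}(\gamma(t))$. The function $\psi$ is deterministic and continuous, with $\psi(0)=0$. Convexity and (A.6) show that, for all $x\in U_1$,

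$$
L(x)-L(x^*)+\frac{\mu_*}2d(x,\gamma(t))^2\ge\psi(t)-Z_t,
$$

where

$$
Z_t=|(L-f)(y_t)-(L-f)(x^*)|+2\|\operatorname{grad}(L-f)(y_t)\|.
$$

For each fixed $t$, Lemma A.1(i) gives $\mathbb EZ_t^2\le C/n$. Substitute $t=\theta T$ and $x=\operatorname{Exp}_{x^*}(\theta v)$ with $0\le\theta\le1$. Convexity gives $L(x)\le L(x^*)$, so

$$
\psi(t)\le2\mu_*\|v_\perp\|^2+Z_t\quad\text{for every $t$ between $0$ and $T$.} \tag{A.10}
$$

Round $T$ toward zero to $T'\in n^{-1}\mathbb Z$. For $q>0$, consider the first point on each half-axis at which $\psi=q$, if there is one. These points are deterministic. If $\psi(T')>q$, one of them lies between $0$ and $T$. Hence (A.10) gives

$$
\mathbb P\{\psi(T')>q\}\le\mathbb P\{4\mu_*\|v_\perp\|^2\ge q\}+\min\{1,C/(nq^2)\}.
$$

Integrating over $q$ and using (A.9) yields $\mathbb E\psi(T')\le C\varepsilon$. Take $Y=y_{T'}$. The claim follows from $d(Y,\hat x)\le d(Y,\gamma(T'))+1/n+2\|v_\perp\|$. ∎

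### A.6 Risk of the batch-proximal estimator

*Proof of Theorem 3.4.* Given $\Theta$, the summary $S=(a,s,Y)$ is a function of $\xi_{I_1}$ with at most $\exp(C\log^2n)$ values. Let $\bar{\mathbb E}$ denote integration over the stationary law of $\xi_{I_2}$ with $(S,\Theta)$ held fixed. By Lemma A.1(iii), every function $F$ of $(S,\Theta,\xi_{I_2})$ with $0\le F\le Cn$ satisfies

$$
|\mathbb EF-\mathbb E\bar{\mathbb E}F|\le C/n. \tag{A.11}
$$

The event $\mathcal G$ is determined by $S$.

**Step 1: the selected points are near $Y$.** For a fixed vector $w$, the chi-squared Chernoff bound gives $\|w\|/2\le\|\Theta w\|\le2\|w\|$ with probability at least $1-2e^{-k/4}$. Condition on the data. Apply this bound to $\operatorname{Log}_o\hat x$ and to the vectors $\operatorname{Log}_op-\operatorname{Log}_o\hat x$ with $p\in\bigcup_j\Lambda_{B_j}$, at most $6n^{3/2}$ vectors in all. With probability at least $1-C/n$,

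$$
d(p_j,\hat x)\le16\,d(\hat x,\Lambda_{B_j})+8/n\quad\text{for all }j.
$$

Put $W=a^{-1}\sum_jd(p_j,Y)^2$. Lemmas A.4 and A.5, together with (A.11), give

$$
\mathbb E[\mathbf 1_{\mathcal G}W]\le C\,\mathbb E\Big[d(\hat x,Y)^2+\frac{\mathbf 1_{\mathcal G}}a\sum_jd(Y,\Lambda_{B_j})^2\Big]+\frac Cn\le Cr^2 .
$$

A second use of (A.11) gives $\mathbb E[\mathbf 1_{\mathcal G}\bar{\mathbb E}W]\le Cr^2$.

**Step 2: the pilot is near a function of the summary.** With $(S,\Theta)$ fixed, the vectors $\operatorname{Log}_op_j$ are the same function of consecutive batches. Define $\bar p=\operatorname{Exp}_o(\bar{\mathbb E}\operatorname{Log}_op_1)\in U_3$, which depends only on $(S,\Theta)$. Jensen's inequality, Lemma A.1(ii) and (2.1) give

$$
d(\bar p,Y)^2\le C\,\bar{\mathbb E}W,\qquad\bar{\mathbb E}\,d(\bar x_N,\bar p)^2\le Ca^{-1}\bar{\mathbb E}W .
$$

On $\mathcal G$ we have $r^2/a\le2\varepsilon$. Also $e_{1/a}(\bar p)\le f(Y)-f^*+d(Y,\bar p)^2/(2a)$. By Lemma A.5 and (A.11),

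$$
\mathbb E\big[\mathbf 1_{\mathcal G}\{e_{1/a}(\bar p)+d(\bar x_N,\bar p)^2\}\big]\le C\varepsilon. \tag{A.12}
$$

**Step 3: the proximal step.** By (A.11) and the second part of Lemma A.2,

$$
\mathbb E\big[\mathbf 1_{\mathcal G}\,a^2G_{I_2}(\bar p,1/a)^2\big]\le\frac{C(\sigma^2+\mu_*)}{n\mu_*^2}+\frac Cn\le C\varepsilon. \tag{A.13}
$$

The last inequality uses $1/n=\kappa^2\varepsilon^2$, $\mu_*^2\ge\varepsilon\kappa^2\sigma^2$ and $\mu_*\ge\varepsilon$.

Apply the pathwise part of Lemma A.2 with $p=\bar p$, $p'=\bar x_N$ and $\mu=1/a$. By (A.12) and (A.13), the event $\mathcal G$ contributes at most $C\varepsilon$ to the excess risk. Its complement contributes at most $2\mathbb P(\mathcal G^c)\le C\varepsilon$. ∎

## B Minimax constructions

### B.1 Two-point families

We use the sign model and refresh kernel of Chang, Hu and Qiao (2026). Let $\pi_\theta$ be the product law on $\{-1,1\}^m$ with mean $\theta e_1$. The kernel $\mathsf P_\theta(z,\cdot)=\lambda\delta_z+(1-\lambda)\pi_\theta$ has contraction $\lambda$.

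Take $\theta=c_1n^{-1/2}$ with $0<c_1\le1/20$. Revealing the refresh times bounds the Kullback–Leibler divergence between the path laws at $\pm\theta$ by

$$
3\theta^2\{1+(N-1)(1-\lambda)\}\le9n\theta^2 .
$$

Their total variation distance is therefore at most $1/2$. If two nonnegative error functions sum to at least $\Delta$ everywhere, Le Cam's argument shows that every estimator has expected error at least $\Delta/4$ under one of the two laws.

*Proof of Theorem 3.3.* Constants here depend on $(\mathcal M,o)$. Use normal coordinates $y=(y_1,y')$ at $o$. The Christoffel symbols are $O(\|y\|)$. Since $\Gamma^j_{11}$ vanishes on the $y_1$-axis, we have $\Gamma_{11}^j(y)=b_j(y')+O(\|y\|^2)$ for linear forms $b_j$. The quadratic Taylor term of the $(1,1)$ metric coefficient does not involve $y_1$, so $b_1=0$.

Put $\phi_j(y)=y_j+\frac12y_1^2b_j(y')$. Every entry of its Riemannian Hessian is $O(\|y\|)$, and the $(1,1)$ entry is $O(\|y\|^2)$. Consequently $\psi_z=\sum_jz_j\phi_j+\|y'\|^2$ satisfies, on $U_2$,

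$$
\operatorname{Hess}\psi_z(w,w)\ge2\|w'\|^2-C\|y\|\|w\|\|w'\|-C\|y\|^2\|w\|^2\ge-C'\|y\|^2\|w\|^2 .
$$

By (2.1), $\operatorname{Hess}\|y\|^4\succeq2\|y\|^2I$. Thus $\ell(\cdot,z)=c_0(\psi_z+A\|y\|^4)$ is admissible for a large $A$ and a small $c_0$. Its population loss is

$$
f_\theta(y)=c_0(\theta y_1+\|y'\|^2+A\|y\|^4).
$$

The minimizers at $\pm\theta$ are $\mp(\theta/4A)^{1/3}e_1$, and both minimum values equal $-c\theta^{4/3}$. Moreover, $f_\theta+f_{-\theta}\ge0$. Hence the two squared distances sum to at least $c\theta^{2/3}$, and the two excess losses sum to at least $c\theta^{4/3}$.

As $\theta\to0$, the score covariance tends to $c_0^2I$. So $\vartheta_*\ge\vartheta>0$ under both laws when $c_1$ is small. This proves the curved bounds.

On $\mathbb R^m$, take $\ell(y,z)=c_0\{\langle z,y\rangle+(\|y\|-\frac12)_+^3\}$. The score covariance is at least $c_0^2(1-\theta^2)I$. The two minimizers are unique, lie in $U_1$ and are at least one unit apart. The two excess losses sum to at least $c_0\theta$. ∎

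*Proof of (3.4).* The upper bound follows from Theorem 3.4. For the lower bound, let $p_{\pm1}=\operatorname{Exp}_o(\pm4e_1)$ and

$$
\ell(x,z)=c_0\{d(x,p_{z_1})+(d(x,o)-\tfrac12)_+^3\}.
$$

By (2.1), this loss is admissible for a universal $c_0$. The triangle inequality gives $f_\theta+f_{-\theta}\ge8c_0$, while $f_{\pm\theta}(\operatorname{Exp}_o(\pm e_1/2))=c_0(4-\theta/2)$. For $1\le d(x,o)\le2$ we have $f_{\pm\theta}(x)\ge c_0(4-2\theta+1/8)>4c_0$, so the minimizers are interior to $U_1$. The two excess losses sum to at least $c_0\theta$, which proves the bound. ∎

### B.2 Convex losses in constant curvature

On $\mathbb M_K^m$, put $\kappa=|K|$. Use the projective chart $y$ centered at $o$, which is gnomonic for $K>0$, Cartesian for $K=0$ and Beltrami–Klein for $K<0$. Martínez-Rubio (2022) uses these charts for optimization. Geodesics satisfy

$$
\ddot y=\beta\dot y,\qquad\beta=\frac{2K\langle y,\dot y\rangle}{1+K\|y\|^2}.
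$$

On $U_2$ we have $\|y\|\le3$ and $|\beta|\le7\kappa\|\dot y\|$, and the metric is within a factor two of the Euclidean metric. The ball $\|y\|\le0.9$ lies in $U_1$. All norms and inner products below are Euclidean.

**Lemma B.1.** *Let $q\ge0$ be $C^2$, with $\sqrt q$ convex in the chart. If $400\kappa^2\le\omega\le1/300$, then $(1+\omega\|y\|^2)q(y)$ is geodesically convex on $U_2$.*

*Proof.* Consider a geodesic at a time when $w=\dot y$ has norm one. Put $q_1=Dq[w]$ and $q_2=D^2q[w,w]\ge0$. Convexity of $\sqrt q$ gives $q_1^2\le2qq_2$. With $H=1+\omega\|y\|^2\in[1,2]$ and $H_1=2\omega\langle y,w\rangle$, the second derivative along the geodesic is

$$
Hq_2+(2H_1+\beta H)q_1+(2\omega+\beta H_1)q\ \ge\ q_2-(12\omega+14\kappa)\sqrt{2qq_2}+\omega q .
$$

The right side is at least $(\omega-144\omega^2-196\kappa^2)q\ge0$. ∎

Thus a least-squares loss with gradient of size $\sigma$ becomes geodesically convex after adding transverse convexity of order $\kappa^2\sigma^2$. This is the amount that (3.2) forces at unit distance.

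### B.3 A family on an expander

The upper bound in (3.3) is Theorem 3.4, so it remains to prove the lower bound. The construction combines two known ideas. The first is a penalty that is invisible on the sample but present in the population (Shalev-Shwartz et al., 2009; Feldman, 2016). The second is the fingerprinting principle that an accurate estimate correlates with its own sampling noise (Bun, Ullman and Vadhan, 2014). Here the states far from the observed path penalize that correlation.

Put $k=\lceil k_0n\rceil$ for a large universal $k_0$, and define

$$
\omega=\max\{400\kappa^2,k^{-1/3}\},\qquad\delta=(k\omega)^{-1/4},\qquad\sigma_0=\delta/\sqrt\omega\le1 .
$$

Then $\delta^2\asymp\varepsilon_n(\kappa)$, $\omega\sigma_0^2=\delta^2$ and $\delta\omega\sigma_0=k^{-1/2}$. The choices of $\kappa_0$ and $k_0$ make $\omega$ smaller than any prescribed universal constant.

**The chain.** By Friedman (2008), for every sufficiently large even $M$ there is an $18$-regular graph on $M$ vertices whose nontrivial adjacency eigenvalues have modulus at most $9$, since $9>2\sqrt{17}$. Take $M=2\cdot18^{2k}$, and let $\mathsf Q$ be simple random walk on this graph. The kernel $(2\lambda-1)I+2(1-\lambda)\mathsf Q$ is reversible for the uniform law and has contraction at most $\lambda$.

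Let $\mathcal T$ be the family of connected vertex sets of size $k$. Each is covered exactly by a walk of $2k-2$ steps, so $|\mathcal T|\le M18^{2k}\le e^{13k}$. Say that $T\in\mathcal T$ is *far* from a vertex $i$ if their graph distance exceeds $k$. Each $T$ is far from at least half of the vertices.

**The loss.** Draw independent vectors $v\sim\mathcal N(0,I/(4m))$ and $G_1,\dots,G_M\sim\mathcal N(0,I/m)$, independently of the walk. Set

$$
\alpha_i=G_i+\omega\sigma_0v,\qquad u_T=k^{-1/2}\sum_{i\in T}G_i,
$$

$$
\mathcal K_i=\{y:\langle u_T,y\rangle\le\delta/4\text{ for all }T\text{ far from }i\}.
$$

At vertex $i$ the observation is $(i,\alpha_i,\mathcal K_i)$, where the polyhedron is encoded by its normals. Fix a smooth probability density $\chi$ supported in $\|w\|\le\delta/20$. For any state $z=(i,\alpha,\mathcal K)$ of this form with $\|\alpha\|\le3$, define

$$
q_z(y)=(\sigma_0-\langle\alpha,y\rangle)^2+\int\operatorname{dist}(y+w,\mathcal K)^2\chi(w)\,dw,\qquad
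\ell(y,z)=c_0(1+\omega\|y\|^2)q_z(y).
$$

The function $\sqrt{q_z}$ is an $L^2$ norm of nonnegative convex functions, so it is convex. Squared distance to a convex set has a $2$-Lipschitz gradient, and $0\in\mathcal K$. Hence the smooth function $q_z$ and its first two derivatives are universally bounded on $\|y\|\le3$. By Lemma B.1, $\ell(\cdot,z)$ is admissible for a universal $c_0$. The loss does not depend on the Gaussian draw, which determines only the law of the observations.

**A good event.** Let $\mathcal E$ be the event that $0.49\le\|v\|\le0.51$ and

$$
\max_i\|G_i\|\le2,\qquad\max_T\|u_T\|\le2,\qquad\max_T|\langle u_T,v\rangle|\le\delta/10,
$$

$$
\Big\|M^{-1}\sum_iG_i\Big\|\le\omega\delta^2,\qquad M^{-1}\sum_i\langle G_i,v\rangle^2\le\omega\delta^2 .
$$

Each bound on $\|G_i\|$ or $\|u_T\|$ fails with probability at most $e^{-m/2}$. Given $\|v\|\le1$, each bound on $\langle u_T,v\rangle$ fails with probability at most $2e^{-m\delta^2/200}$. Since $\delta^2\ge k^{-1/2}$, a large $C_0$ makes $m\delta^2/k$ large enough for a union bound.

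In the last line, the first quantity has second moment $1/M$, the second has mean $1/(4m)$, and $\omega\delta^2\ge k^{-2/3}$. Markov's inequality and concentration of $\|v\|$ now give $\mathbb P(\mathcal E)\ge0.9$.

**The population loss.** Work on $\mathcal E$. Let $F=f/c_0$, and let $P(y)\ge0$ be the average over vertices of the integral term in $q_z$. Expanding the square and discarding $\langle\alpha_i,y\rangle^2$ gives

$$
F(y)\ge\sigma_0^2+\delta^2\|y\|^2-2\delta^2\langle v,y\rangle+P(y)-C\omega\delta^2 .
$$

For $\|w\|\le\delta/20$ we have $\langle u_T,v+w\rangle\le\delta/5$ for every $T$, so $P(v)=0$. At $y=v$, the discarded terms average to at most $4\omega\delta^2$. Therefore $F(v)\le\sigma_0^2-\delta^2\|v\|^2+C\omega\delta^2$. For small enough $\omega$,

$$
F(y)-F(v)\ge\delta^2\|y-v\|^2+P(y)-\delta^2/800. \tag{B.1}
$$

In particular, every minimizer of $F$ on $U_2$ is within $1/20$ of $v$. Assumption 2.3 thus holds on $\mathcal E$.

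**What the trajectory reveals.** The walk makes at most $4n$ moves in expectation. With probability at least $0.9$ it therefore visits at most $k$ vertices. Condition on such a path, and choose $T_0\in\mathcal T$ containing it by a fixed rule.

A set that is far from a vertex of $T_0$ is disjoint from $T_0$. The observations are consequently a function of $(\alpha_i)_{i\in T_0}$ and $(G_i)_{i\notin T_0}$. The Gaussian vector $Z=u_{T_0}-4\delta v$ is independent of all these variables, because for $i\in T_0$,

$$
\operatorname{Cov}(Z,\alpha_i)=(k^{-1/2}-\delta\omega\sigma_0)I/m=0 .
$$

Let $\tilde y$ be any estimator, set to zero if an observation falls outside the state space. Then $\tilde y$ is independent of $Z$, $\|\tilde y\|\le3$ and $\operatorname{Cov}Z\preceq5I/m$. By Chebyshev's inequality, $|\langle Z,\tilde y\rangle|\le\delta/4$ except with probability $720/(m\delta^2)\le0.1$.

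**Conclusion.** With probability at least $0.7$, the event $\mathcal E$ holds, the path visits at most $k$ vertices, and $|\langle Z,\tilde y\rangle|\le\delta/4$. On this event there are two cases.

If $\|\tilde y-v\|\ge1/10$, then (B.1) gives $F(\tilde y)-F(v)\ge\delta^2/800$.

Otherwise $\langle v,\tilde y\rangle\ge0.49\cdot0.39>3/16$, and so

$$
\langle u_{T_0},\tilde y\rangle=4\delta\langle v,\tilde y\rangle+\langle Z,\tilde y\rangle\ge\delta/2 .
$$

For every vertex $i$ far from $T_0$ and every $\|w\|\le\delta/20$, it follows that

$$
\operatorname{dist}(\tilde y+w,\mathcal K_i)\ge\tfrac12\big(\tfrac\delta2-\tfrac\delta{10}-\tfrac\delta4\big)=\tfrac{3\delta}{40}.
$$

These vertices make up at least half of the graph. Hence $P(\tilde y)\ge\delta^2/400$, and (B.1) again gives $F(\tilde y)-F(v)\ge\delta^2/800$.

Averaging over the Gaussian draw shows that, for some draw in $\mathcal E$, the estimator has expected excess loss at least $c\delta^2\asymp\varepsilon_n(\kappa)$. This proves (3.3) and completes the proof of Theorem 3.5. ∎
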